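# The Limits of Monotone Multishift Coupling

Claude

*Autonomous unpublished manuscript*

## (with a primer on ordered state spaces)

**Abstract.** Wilson's layered multishift coupler is a random function on the real line that is both monotone and discrete. We determine when these two properties can be combined in finite-dimensional spaces ordered by proper cones. Consider the update $x\mapsto Ax+Z$, where $A$ is linear and order-preserving. If $A$ is a sum of order-preserving maps of rank one, and $Z$ has a lower semicontinuous density, then there is a monotone coupler with discrete image. If $A$ is not such a sum, then for every law of $Z$, the image of every monotone coupler of the whole space almost surely has Hausdorff dimension at least three.

For pure shifts, the trivial coupler is the only monotone one unless the cone has a half-line as a direct summand. For shifts of a $d$-dimensional normal with precision matrix $Q$, requiring coordinatewise monotonicity changes the optimal number of image points per unit volume from $\sqrt{\det Q}$ to $\sqrt{\operatorname{per}Q}$, up to factors exponential in $d$.

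We also consider the three-parameter $\phi^4$ family for which Wilson asked for a discrete coupler. The only coupler of this family that is monotone for stochastic domination is the quantile coupler, which is not discrete.

## 1. Primer on Monotone Couplers

### 1.1. Layered multishift coupling

Coupling from the past (Propp and Wilson, 1996) updates all the states of a Markov chain with one random function. Two properties of this function are especially useful. If it is monotone, only the extreme states need to be followed. If its image is discrete, nearby states in a continuum can merge exactly.

Wilson (2000) obtained both properties for shifts on the line. For the normal distribution with standard deviation $\sigma$, his layered coupler is a random nondecreasing step function $g$ such that $g(s)-s\sim N(0,\sigma^2)$ for each $s$. An interval of length $L$ has fewer than $2+L/(2.35\sigma)$ image points, and $1+L/(\sqrt{2\pi}\sigma)$ on average.

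We ask how far this can be extended to vector states and to families with several parameters.

### 1.2. Cones and drifts

Let $V=\mathbb R^d$ and $W=\mathbb R^m$ carry *proper* cones $C$ and $K$. That is, the cones are closed and convex, have nonempty interior, and contain no line. We write $x\preceq y$ when $y-x$ lies in the relevant cone. The main examples are the coordinatewise order and the positive semidefinite order on symmetric matrices.

A linear functional is *positive* if it is nonnegative on the cone. Positive functionals span the dual space and determine the order. A linear map $A:V\to W$ is *positive* if $AC\subseteq K$.

Let $A$ be positive, let $\mu$ be a probability distribution on $W$, and let $\Omega\subseteq V$ be nonempty and open. A *coupler for $(A,\mu)$ on $\Omega$* is a jointly measurable random function $f:\Omega\to W$ such that
$$f(x)-Ax\sim\mu\qquad\text{for each }x\in\Omega .$$
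It is *monotone* if every realization preserves the order. It is *discrete* if, almost surely, every compact set has finite image. Multishift coupling is the case $A=I$, $C=K$. The *trivial* coupler $f(x)=Ax+Z$ is always monotone.

Let $r(A)$ be the least $r$ such that $A$ is a finite sum of positive maps of rank at most $r$. We call $A$ *separable* if $r(A)\le1$, that is, if
$$Ax=\sum_{i=1}^N\ell_i(x)\,w_i\qquad\text{with each $\ell_i$ positive and each } w_i\in K. \tag{1.1}$$

### 1.3. Questions and answers

**Q:** When can a coupler be both monotone and discrete?

**A:** If $A$ is onto, exactly when $A$ is separable and $\mu$ has a lower semicontinuous density. In that case one can be assembled from one-dimensional layered couplers. See Theorem 2.1.

**Q:** If $A$ is not separable, could the image at least be countable, or a union of countably many smooth curves or surfaces?

**A:** No. With positive probability the image of a monotone coupler is at least three-dimensional, even when $\Omega$ is a tiny ball.

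**Q:** When both properties are available, does monotonicity make the image larger?

**A:** For correlated normals in the coordinatewise order it can, by a factor superexponential in $d$. See §2.6.

**Q:** What about the densities $\exp(-x^4+ax^3+bx^2+cx)$ that Wilson proposed as an extension?

**A:** Order them by stochastic domination. With $a$ fixed there is a monotone discrete coupler. On an open set of triples $(a,b,c)$ there is none. See Theorem 3.1.

### 1.4. Historical remarks and further reading

Discrete multishift couplers go back to the non-monotone bisection coupler of Green and Murdoch (1999). Layered and dithered constructions have since been studied as quantizers with a prescribed error law (Hegazy and Li, 2022; Kobus, Theis, and Gündüz, 2024). General families of densities can be coupled through a Poisson process (Maddison, Tarlow, and Minka, 2014; Li and El Gamal, 2018; Angel and Spinka, 2019), a construction that we borrow in §3.5. These works do not require the coupler to preserve a vector order.

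Fill and Machida (2001) studied when stochastically ordered distributions on a finite poset can be realized by a single monotone random map. In our setting such a map always exists, and the issue is the size of its image. Chen, Kou, and Lyu (2026) use a randomized grid rounding that is monotone in distribution for certain cones. That is weaker than monotonicity of every realization.

On Hermitian matrices, the maps (1.1) are the entanglement-breaking maps of quantum information theory (Horodecki, Shor, and Ruskai, 2003). See Aubrun and Müller-Hermes (2023) for general cones. We know of no earlier connection between these maps and monotone coupling.

The use of extreme rays in §2.5 follows the theory of order isomorphisms (Zeeman, 1964; Noll and Schäffer, 1978), although our maps need not be injective. Its linear counterpart is the extremality of the identity among the positive maps of an indecomposable cone (Loewy and Schneider, 1975).

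## 2. Multishift Coupling in Ordered Vector Spaces

### 2.1. Introduction

Write $\mathcal H^r$ for $r$-dimensional Hausdorff measure. Our main result is the following.

**Theorem 2.1.** *Let $A:V\to W$ be positive.*

(a) *If $A$ is separable and $\mu$ has a lower semicontinuous density (with values in $[0,\infty]$), then $(A,\mu)$ has a monotone discrete coupler on $V$.*

(b) *If $A$ is onto and $(A,\mu)$ has a monotone discrete coupler on some $\Omega$, then $\mu$ has a lower semicontinuous density.*

(c) *If $A$ is not separable, then $r=r(A)\ge3$. For every $\mu$, every $\Omega$, and every monotone coupler $f$ for $(A,\mu)$ on $\Omega$,*
$$\mathcal H^{r}(f(\Omega))>0$$
*on an event of positive probability. If $\Omega=V$, this holds almost surely.*

We prove (a) and (b) in §2.3 and (c) in §2.4. No moment assumptions on $\mu$ are needed.

### 2.2. Comparison of state spaces

As an example, write a real symmetric $2\times2$ matrix as
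$$X=\begin{pmatrix}t+u_1&u_2\\u_2&t-u_1\end{pmatrix},$$
so that the positive semidefinite cone is $\{t\ge|u|\}$. For $0\le p\le1$, let $A_p(t,u)=(t,pu)$. This map shrinks $X$ towards a multiple of the identity.

A positive map of rank one has the form $(t,u)\mapsto c\,(t+\beta\cdot u)(1,\alpha)$, with $c>0$ and $|\alpha|,|\beta|\le1$. The trace of its lower right $2\times2$ block is $c\,\alpha\cdot\beta$, which is at most its upper left entry $c$. So separability of $A_p$ requires $2p\le1$. Conversely, when $2p\le1$ we obtain $A_p$ by taking $c=1$ and $\beta=2p\alpha$, and averaging over $\alpha=(\pm1,0),(0,\pm1)$.

The best image therefore jumps from a discrete set to a set of positive volume as $p$ passes $1/2$. Since this space has dimension three, the number three in Theorem 2.1 cannot be raised. The table collects our conclusions for couplers of the whole space.

| order | drift | noise | smallest monotone image |
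|---|---|---|---|
| coordinatewise | $I$ | $N(0,Q^{-1})$ | discrete, of density $e^{O(d)}\sqrt{\operatorname{per}Q}$ (§2.6) |
| $2\times2$ matrices | $A_p$, $p\le\frac12$ | lower semicontinuous density | discrete |
| $2\times2$ matrices | $A_p$, $p>\frac12$ | any | positive volume |
| $n\times n$ matrices, $n\ge2$ | $I$ | any | the whole space (§2.5) |

### 2.3. Couplers for separable drifts

#### 2.3.1. Normal distribution

We begin with a case that is easy to implement. Let $A$ be as in (1.1), and let $\mu=N(0,\Sigma)$ be nondegenerate. Inequalities between symmetric matrices refer to the positive semidefinite order.

> **Parameters:** $\sigma>0$ such that $\sigma^2\sum_i w_iw_i^{\mathsf T}\le\Sigma$
>
> **Random variables** (independent): layered couplers $g_1,\dots,g_N$ for $N(0,\sigma^2)$, and $Y\sim N\big(0,\Sigma-\sigma^2\sum_i w_iw_i^{\mathsf T}\big)$
>
> **Mapping:** $f(x)=Y+\sum_i g_i(\ell_i(x))\,w_i$

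Each summand is monotone, and $f(x)-Ax\sim N(0,\Sigma)$. A set on which each $\ell_i$ varies by at most $L_i$ has at most $\prod_i(2+L_i/(2.35\sigma))$ image points.

#### 2.3.2. Lower semicontinuous densities

Let $U_1,\dots,U_N$ be uniform on $(0,1)$ and let $Y$ have a continuous, compactly supported density on $W$, all independent. Then $Y-\sum_iU_iw_i$ has a continuous, compactly supported density $\psi$. Put $\psi_{a,h}(z)=h^{-m}\psi((z-a)/h)$ for $a\in W$ and $h>0$.

We show that any lower semicontinuous density is a countable mixture $\sum_kc_k\psi_{a_k,h_k}$, almost everywhere. By scaling, there is a $\kappa>0$ such that the indicator of any open cube dominates a multiple of some $\psi_{a,h}$ with integral $\kappa$ times the volume of the cube.

Let $q\ge0$ be integrable and lower semicontinuous. Its lower approximations by dyadic step functions increase to $q$ almost everywhere. So $q$ dominates a finite positive combination of indicators of disjoint open cubes that carries half of its integral. It therefore dominates a finite positive combination of the $\psi_{a,h}$ that carries a fraction $\kappa/2$. Subtracting this continuous function leaves a nonnegative lower semicontinuous remainder. Iterating gives the mixture.

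> **Random variables** (independent): $(a,h)=(a_k,h_k)$ with probability $c_k$, and $Y,U_1,\dots,U_N$
>
> **Mapping:** $f(x)=a+hY+h\sum_i\big(\lfloor \ell_i(x)/h+U_i\rfloor-U_i\big)w_i$

This map is monotone and discrete. The fractional parts of the numbers $\ell_i(x)/h+U_i$ are independent and uniform. Hence, given $(a,h)$, the displacement $f(x)-Ax$ has density $\psi_{a,h}$. This proves Theorem 2.1(a).

#### 2.3.3. Necessity of lower semicontinuity

Let $A$ be onto, let $f$ be monotone and discrete, and let $B$ be an open dyadic cube with closure in $\Omega$.

For each of the finitely many $y\in f(B)$, the set $\{x\in B:f(x)\succeq y\}$ is closed upwards in $B$. Its boundary in $B$ meets any line directed along an interior vector of $C$ at most once, so this boundary is null. These sets determine $f$ on $B$, so $f$ is locally constant almost everywhere in $B$. Up to a null set, $B$ is thus partitioned by the maximal open dyadic subcubes on which $f$ is constant.

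Let $X$ be uniform in $B$ and independent of $f$, so that $f(X)-AX\sim\mu$. Condition on $f$ and on the subcube $B'$ containing $X$, and let $y$ be the value of $f$ on $B'$. The conditional density of $f(X)-AX$ at $z$ is proportional to the $(d-m)$-dimensional volume of
$$\{x\in B':Ax=y-z\}.$$
Since $B'$ is open, Fatou's lemma shows that this is lower semicontinuous in $z$. By Fatou's lemma again, so is the average of the conditional densities. This proves Theorem 2.1(b).

*Remark:* Even on the line, absolute continuity is not enough. The uniform distribution on a Cantor set of positive measure has no monotone discrete multishift coupler.

### 2.4. Lower bound on the image

The idea is that the derivative of a monotone coupler is a positive map whose average is $A$, while a small image forces that derivative to have low rank.

#### 2.4.1. Mean increments

If real random variables $X$ and $Y$ have the same law, then
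$$E(X-Y)^+=E(X-Y)^- . \tag{2.1}$$
To see this, truncate both variables to $[-n,n]$. The positive and negative parts of the difference then have equal means, and they increase to $(X-Y)^\pm$ as $n\to\infty$.

Let $f$ be a monotone coupler, let $x\preceq y$ in $\Omega$, and let $\xi$ be a positive functional. The variables $\xi(f(y)-Ay)$ and $\xi(f(x)-Ax)$ have the same law, and their difference is at least $-\xi(A(y-x))$. By (2.1), the difference is integrable with mean zero. Since positive functionals span the dual, $f(y)-f(x)$ is integrable and
$$E[f(y)-f(x)]=A(y-x). \tag{2.2}$$

#### 2.4.2. Positive maps of low rank

Let $S_k$ be the convex cone of finite sums of positive maps of rank at most $k$.

**Claim 2.2.** *Each $S_k$ is closed, and $S_2=S_1$.*

*Proof.* Take $v_0$ interior to $C$, and a functional $\xi_0$ that is strictly positive on $K\setminus\{0\}$. Then $\xi_0(Tv_0)>0$ for every nonzero positive $T$. So the positive maps of rank at most $k$ with $\xi_0(Tv_0)=1$ form a compact set. Its convex hull is compact and avoids $0$, and hence the cone $S_k$ that it generates is closed.

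Let $T$ be positive of rank two. Then $K\cap TV$ contains $TC$, so it is a proper cone in the plane $TV$. It is therefore generated by a basis $w_1,w_2$ of that plane. In the expansion $Tx=\ell_1(x)w_1+\ell_2(x)w_2$, both functionals are positive. ∎

In particular, $r(A)$ is never $2$.

#### 2.4.3. Monotone maps with small image

We use two facts about a map $g$ of locally bounded variation. Its distributional derivative is a matrix-valued measure $Dg=\nabla g\,dx+D^sg$, where $D^sg$ is singular.

- The density of $D^sg$ with respect to $|D^sg|$ has rank one $|D^sg|$-almost everywhere (Alberti, 1993).
- Locally, outside a set of arbitrarily small measure, $g$ and $\nabla g$ agree with a $C^1$ map and its derivative (Evans and Gariepy, 1992, §6.6).

Fix a smooth probability density $\eta$ with compact support in $\Omega$. Define the averaged derivative $M(g):V\to W$ by
$$M(g)v=-\int g(x)\,\partial_v\eta(x)\,dx .$$
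The averaged derivative of an affine map is its linear part.

**Claim 2.3.** *Let $r\ge2$. If $g:\Omega\to W$ is measurable and monotone, and $\mathcal H^r(g(\Omega))=0$, then $M(g)\in S_{r-1}$.*

*Proof.* Every point of $\Omega$ has a neighborhood that lies between two points of $\Omega$ in the order, so $g$ is locally bounded. For $v\in C$ and positive $\xi$, the distribution $\partial_v(\xi\circ g)$ is nonnegative, and hence is a measure. Such $v$ and $\xi$ span their spaces, so $g$ has locally bounded variation.

Write $Dg=T\,|Dg|$. Testing against countable dense sets of such $v$ and $\xi$ shows that $T(x)$ is a positive map for $|Dg|$-almost every $x$. We have
$$M(g)=\int\eta\,T\,d|Dg| ,$$
and $S_{r-1}$ is a closed convex cone. So it suffices to show that $T$ has rank less than $r$, $|Dg|$-almost everywhere.

For the singular part this is Alberti's theorem. For the absolutely continuous part, suppose that $\nabla g$ has rank at least $r$ on a set of positive measure. On a subset $F$ of positive measure, $g=h$ and $\nabla g=\nabla h$ for some $C^1$ map $h$. Choose a density point $x\in F$, and a linear map $\pi:W\to\mathbb R^r$ such that $\pi\nabla h(x)$ is onto.

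Near $x$, the map $\pi\circ h$ is a submersion, so preimages of null sets are null. Hence $\pi(g(F))$ is not null in $\mathbb R^r$. As $\pi$ is Lipschitz, this contradicts $\mathcal H^r(g(\Omega))=0$. ∎

#### 2.4.4. Proof of Theorem 2.1(c)

Let $A$ be nonseparable. By Claim 2.2, $r=r(A)\ge3$, and $A$ lies outside the closed convex cone $S_{r-1}$.

Choose $\eta$ with support so small that some $x_0\in\Omega$ lies below all of it. Subtracting $f(x_0)$ from $f$ does not change $M(f)$. For positive $\xi$ and $x$ in the support, $\xi(f(x)-f(x_0))$ is nonnegative and has bounded mean, by (2.2). Fubini's theorem therefore applies and gives
$$E[M(f)]=A .$$
It follows that $M(f)\notin S_{r-1}$ with positive probability. On this event, Claim 2.3 gives $\mathcal H^r(f(\Omega))>0$.

Now let $\Omega=V$, and put $f_n(x)=f(nx)/n$. For each $x$ we have $f_n(x)\to Ax$ in probability. Pass to a subsequence along which, almost surely, convergence holds at every point of a countable dense set. By monotonicity it then holds at every point, and the $f_n$ are uniformly bounded on the support of $\eta$.

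Thus $M(f_n)\to A$ almost surely, and eventually $M(f_n)\notin S_{r-1}$. Claim 2.3 gives $\mathcal H^r(f(V))=n^r\mathcal H^r(f_n(V))>0$. ∎

### 2.5. Pure shifts

When $A=I$ and $C=K$, we can say what the monotone couplers look like. Call a nonzero vector *extreme* if it generates an extreme ray of $C$. Extreme vectors generate $C$, so we may use coordinates in a basis $e_1,\dots,e_d$ of extreme vectors.

Call the index $i$ *free* if every extreme vector not parallel to $e_i$ has $i$th coordinate zero. In that case the half-line $\mathbb R_+e_i$ is a direct summand of $C$.

**Theorem 2.4.** *Let $f$ be a monotone multishift coupler, for any $\mu$, on a convex open set $\Omega$. Let $x,y\in\Omega$.*

(a) *If $x_i=y_i$, then $f_i(x)=f_i(y)$ almost surely.*

(b) *If $i$ is not free, then $f_i(x)-x_i=f_i(y)-y_i$ almost surely.*

*In particular, if $C$ has no half-line as a direct summand, then $f$ is the trivial coupler.*

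*Proof.* Let $v$ be extreme, let $t>0$ be small, and put $\Delta=f(x+tv)-f(x)\in C$. For any event $F$, the vectors $E[\Delta1_F]$ and $E[\Delta1_{F^c}]$ lie in $C$, and by (2.2) their sum is $tv$. So both are multiples of $v$. Taking $F=\{\xi(\Delta)>0\}$, for functionals $\xi$ that vanish at $v$, we find that
$$f(x+tv)-f(x)\ \text{ is almost surely a multiple of }v. \tag{2.3}$$

With $v=e_j$, this says that a small change in $x_j$ does not affect $f_i$ for $i\ne j$. The slices of $\Omega$ on which $x_i$ is constant are connected, so (a) follows. We may thus write $f_i(x)=g_i(x_i)$, almost surely for each $x$.

Suppose that $i$ is not free. Some extreme $v$ has $v_i\neq0$ and $v_j\ne0$ for some $j\ne i$. Put $s=x_i$ and $h=tv_i$. By (2.3),
$$g_i(s+h)-g_i(s)=\frac{v_i}{v_j}\big(g_j(x_j+tv_j)-g_j(x_j)\big).$$
Replacing $x$ by $x-he_i$ leaves the right side unchanged. Hence the variables
$$Z_k=g_i(s+kh)-(s+kh),\qquad k=-1,0,1,$$
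satisfy $Z_1+Z_{-1}=2Z_0$. They have the same law, and their differences are integrable.

The function $\chi(z)=\sqrt{1+z^2}$ is Lipschitz, so (2.1) gives
$$E[\chi(Z_1)+\chi(Z_{-1})-2\chi(Z_0)]=0 .$$
Since $\chi$ is strictly convex, $Z_{-1}=Z_0=Z_1$ almost surely. This holds for all small $t$, and (b) follows by connectedness.

If no index is free, there is a random vector $Z$ such that, almost surely, $f(x)=x+Z$ on a countable dense set. Every point of $\Omega$ lies between points of this set that are arbitrarily close to it. Monotonicity therefore extends the identity to all of $\Omega$. ∎

*Remark:* For symmetric $n\times n$ matrices with $n\ge2$, no extreme ray is isolated, so only the trivial coupler is monotone. For any cone, a monotone discrete multishift coupler requires every index to be free. The order is then the coordinatewise order in some basis.

### 2.6. Expected image size for correlated normals

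It remains to ask how small the image can be in the coordinatewise order. Define the *density* of a multishift coupler on $\mathbb R^d$ to be
$$\liminf_{L\to\infty}L^{-d}\,E\,\big|f([0,L]^d)\big| .$$
For positive definite $Q$, let $\lambda(Q)$ be the infimum of the densities of multishift couplers for $N(0,Q^{-1})$. Let $\lambda_{\rm mon}(Q)$ be the infimum over those that are coordinatewise monotone. Write $\operatorname{per}$ for the permanent and $\gamma$ for Euler's constant.

**Theorem 2.5.** *We have $\lambda(Q)=(2\pi)^{-d/2}\sqrt{\det Q}$, whereas*
$$12^{-d/2}\sqrt{\operatorname{per}Q}\ \le\ \lambda_{\rm mon}(Q)\ \le\ \Big(\frac{e^{1+\gamma}}{2\pi}\Big)^{d/2}\sqrt{\operatorname{per}Q}.$$

*Proof.* The first statement is elementary and is included for comparison. Divide $[0,L]^d$ into cubes of side $\varepsilon$. Each contains the image of its own center with probability $(1+o(1))\varepsilon^d(2\pi)^{-d/2}\sqrt{\det Q}$. Letting $\varepsilon\to0$ gives the lower bound.

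For the matching upper bound, let $g$ apply independent standard layered couplers to the coordinates. A cube of side $l$ has $(1+l/\sqrt{2\pi})^d$ image points on average. Use the coupler $Q^{-1/2}g(Q^{1/2}x)$, cover $Q^{1/2}[0,L]^d$ by cubes of side $l$, and let $L$ and then $l$ tend to infinity.

For the monotone bounds we use Theorem 1 of Anari, Gurvits, Oveis Gharan, and Saberi (2017), which states that
$$\operatorname{per}Q\ \le\ \min\{\det D: D\text{ diagonal},\ D\ge Q\}\ \le\ e^{(1+\gamma)d}\operatorname{per}Q. \tag{2.4}$$
Let $D$ attain the minimum. Apply independent layered couplers with variances $1/D_{ii}$ to the coordinates, and add an independent $N(0,Q^{-1}-D^{-1})$ vector. This coupler is monotone and has density $(2\pi)^{-d/2}\sqrt{\det D}$, which proves the upper bound.

Conversely, let $f$ be monotone. We may assume that $f([0,L]^d)$ is almost surely finite. By Theorem 2.4(a) and Fubini's theorem, almost surely
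$$f(x)=(g_1(x_1),\dots,g_d(x_d))\quad\text{for almost every }x,$$
where $g_i(s)=f_i(se_i)$ is nondecreasing. So, up to null sets, $[0,L]^d$ is cut into at most $|f([0,L]^d)|$ boxes on which $f$ is constant.

Let $X$ be uniform in $[0,L]^d$ and independent of $f$, and let $b_1,\dots,b_d$ be the side lengths of its box. Given $f$ and the box, $f(X)-X$ has covariance $\operatorname{diag}(b_i^2/12)$. Unconditionally it has covariance $Q^{-1}$. By the law of total covariance, the matrix $D=\operatorname{diag}(12/E b_i^2)$ satisfies $D^{-1}\le Q^{-1}$, and so $D\ge Q$.

The function $u\mapsto\prod_i u_i^{-1/2}$ is convex. Jensen's inequality and (2.4) now give
$$\frac{E|f([0,L]^d)|}{L^d}\ \ge\ E\prod_i\frac1{b_i}\ \ge\ \prod_i(Eb_i^2)^{-1/2}\ =\ 12^{-d/2}\sqrt{\det D}\ \ge\ 12^{-d/2}\sqrt{\operatorname{per}Q}.\qquad∎$$

For instance, let $Q$ be the identity plus the all-ones matrix. Then $\det Q=d+1$ and $\operatorname{per}Q\ge d!$, so monotonicity costs a factor of at least $(\pi/6)^{d/2}\sqrt{d!/(d+1)}$.

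### 2.7. Possible extensions

We have not determined the least possible dimension of the image when $3\le r(A)<\operatorname{rank}A$. The trivial coupler shows that it is at most $\operatorname{rank}A$, and Theorem 2.1 shows that it is at least $r(A)$. We also do not know the best exponential constants in Theorem 2.5.

## 3. Monotone Coupling of the $\phi^4$ Family

### 3.1. Background

Among his possible extensions, Wilson (2000) asks for a discrete coupler of the densities
$$p_\theta(x)\propto\exp(-x^4+ax^3+bx^2+cx),\qquad\theta=(a,b,c)\in\mathbb R^3 .$$
Here a coupler is a random function with $f(\theta)\sim p_\theta$ for each $\theta$. As before, we take "discrete" to mean that compact sets of parameters have finite images.

Let $G_\theta(x)=\int_x^\infty p_\theta$. Write $\theta\preceq\theta'$ if $G_\theta\le G_{\theta'}$ everywhere, which is stochastic domination. In this section "monotone" refers to this order. For a shift family it is the usual order on the shifts, so this is the monotonicity enjoyed by the layered coupler. The *quantile coupler* $f(\theta)=G_\theta^{-1}(U)$, with $U$ uniform on $(0,1)$, is monotone.

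**Theorem 3.1.**

(a) *On any nonempty open set of parameters, the image of any monotone coupler contains an interval with positive probability.*

(b) *On all of $\mathbb R^3$, the quantile coupler is the only monotone coupler.*

(c) *For each fixed $a$, the family indexed by $(b,c)$ has a monotone discrete coupler.*

### 3.2. Directions of stochastic increase

For $v\in\mathbb R^3$, let $P_v(y)=v_1y^3+v_2y^2+v_3y$. At a given $\theta$, the derivative of $G_\theta(x)$ in the direction $v$ is
$$H_v(x)=\int_x^\infty(P_v-E_\theta P_v)\,p_\theta=-\int_{-\infty}^x(P_v-E_\theta P_v)\,p_\theta . \tag{3.1}$$
For $e=(0,0,1)$ we have $H_e>0$ everywhere. As $c$ runs over $\mathbb R$, the value $G_\theta(x)$ increases from $0$ to $1$.

Call $u$ *upward at $\theta$* if $u_1>0$ and $H_u>0$ everywhere. When $u_1>0$, formula (3.1) shows that $H_u(x)>0$ for all large $|x|$, locally uniformly in $(\theta,u)$. Being upward is therefore an open condition on $(\theta,u)$. So if $u$ is upward at $\theta$, then
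$$\theta'\preceq\theta'+tu'\quad\text{for all $\theta'$ near $\theta$, all $u'$ near $u$, and all small }t>0. \tag{3.2}$$

The third parameter makes it possible to raise every quantile except one, to first order.

**Claim 3.2.** *For every $\theta$ and $x$, there is a $v$ with $v_1=1$ such that $H_v(x)=0$ and $H_v(y)>0$ for all $y\ne x$.*

*Proof.* Choose $v\neq0$ satisfying the two linear equations $H_v(x)=H_v'(x)=0$. Since $H_v$ vanishes at $\pm\infty$, Rolle's theorem gives a further zero of $H_v'=-(P_v-E_\theta P_v)p_\theta$ on each side of $x$.

Thus the nonzero polynomial $P_v-E_\theta P_v$ is a cubic with three simple roots, of which $x$ is the middle one. Scale so that $v_1=1$. From left to right the signs of $H_v'$ are then $+,-,+,-$, and the claim follows. ∎

Now fix a monotone coupler $f$ on an open set, and define
$$\rho_x(\theta,\theta')=\Pr[\text{exactly one of $f(\theta),f(\theta')$ exceeds }x].$$
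This satisfies the triangle inequality. When $\theta\preceq\theta'$, it equals $G_{\theta'}(x)-G_\theta(x)$. The next claim controls it for incomparable parameters too.

**Claim 3.3.** *Let $\theta$ be in the domain of $f$, and let $\theta_t=\theta+tw+o(t)$ and $\theta'_t=\theta+tw'+o(t)$ as $t\downarrow0$. If $H_w(x)=H_{w'}(x)$, then $\rho_x(\theta_t,\theta'_t)=o(t)$.*

*Proof.* Put $z=w'-w$, so that $H_z(x)=0$. Take $v$ from Claim 3.2 and fix $\varepsilon>0$. The vector $u=Rv+\varepsilon e$ is upward for every $R>0$.

For large $R$, the vector $u+z$ is upward as well. Indeed, first take $R>|z_1|$. Then $H_{u+z}$ is positive near $\pm\infty$, and also near $x$, where its value is $\varepsilon H_e(x)$. On the remaining compact set $H_v$ has a positive minimum, so increasing $R$ makes $H_{u+z}$ positive everywhere.

By (3.2), for small $t$ the point $\theta_t-tu$ lies below both $\theta_t$ and $\theta'_t$. The triangle inequality through this point gives
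$$\rho_x(\theta_t,\theta_t')\le tH_u(x)+tH_{u+z}(x)+o(t)=2\varepsilon tH_e(x)+o(t).$$
Since $\varepsilon$ was arbitrary, the claim follows. ∎

### 3.3. Monotone couplers cannot jump

We prove Theorem 3.1(a). Fix $x<x'$ and a parameter $\theta$. By Claim 3.2, there is a $w$ with $H_w(x)=0$ and $H_w(x')=H_e(x')$. Splitting according to whether $f(\theta+tw)$ exceeds $x$, and using Claim 3.3 twice, we get
$$\Pr[f(\theta)\le x,\ f(\theta+te)>x']\le\rho_x(\theta,\theta+tw)+\rho_{x'}(\theta+tw,\theta+te)=o(t). \tag{3.3}$$

Fix $a$ and $b$, and let $c$ range over a compact interval $J$ for which $(a,b,c)$ stays in the domain. The function $g(c)=f(a,b,c)$ is nondecreasing. The left side of (3.3) is at most $G_{\theta+te}(x)-G_\theta(x)$, which is $O(t)$ uniformly on $J$. By bounded convergence,
$$E\Big[\tfrac1t\operatorname{Leb}\{c\in J: g(c)\le x,\ g(c+t)>x'\}\Big]\longrightarrow0 .$$

If $g$ jumps from below $x$ to above $x'$ at an interior point of $J$, then the quantity in brackets is at least $1$ for all small $t$. By Fatou's lemma, such a jump has probability zero. Taking all rational $x<x'$ shows that $g$ is almost surely continuous on the interior of $J$.

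Different values of $c$ give different laws, so with positive probability $g$ is not constant there. Its image then contains an interval. ∎

### 3.4. Uniqueness

We prove Theorem 3.1(b). Fix $x\in\mathbb R$ and $q\in(0,1)$. The level set $\{\theta:G_\theta(x)=q\}$ is the graph of a smooth function $c(a,b)$ over the whole plane. Any two of its points are therefore joined by a smooth curve $\theta(s)$ within it.

By Claim 3.3 and the triangle inequality, $\rho_x(\theta(0),\theta(s))$ has derivative zero at every $s$, so it vanishes. Thus, up to null sets, the event $\{f(\theta)>x\}$ is the same for all $\theta$ in the level set. Call this event $F(x,q)$. It has probability $q$.

We next show that $F(x,q)$ does not depend on $x$. Let $-R\le x<x'\le R$, and consider $\theta=(0,b,c)$ with $b>0$. The unnormalized mass of $[-R,R]$ is at most
$$2R\,\exp(bR^2+|c|R).$$
One of the two intervals $\pm[R+1,R+2]$ has unnormalized mass at least
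$$\exp\big(-(R+2)^4+b(R+1)^2+|c|R\big).$$
So, given $\varepsilon>0$, we can fix $b$ so large that $[x,x']$ has probability less than $\varepsilon$ for every $c$.

Choose $\theta=(0,b,c)$ and $\theta'=(0,b,c')$ with $G_\theta(x)=G_{\theta'}(x')=q$. Then $c\le c'$. The event $\{f(\theta)>x'\}$ has probability greater than $q-\varepsilon$, and it is contained in both $\{f(\theta)>x\}$ and $\{f(\theta')>x'\}$. Hence $F(x,q)$ and $F(x',q)$ differ by an event of probability less than $2\varepsilon$. As $\varepsilon$ was arbitrary, they agree up to a null set. Call the common event $F(q)$.

The variable $U_\theta=G_\theta(f(\theta))$ is uniform, and $\{U_\theta<q\}=F(q)$ up to a null set for each $q$. So each $U_\theta$ agrees almost surely with a single uniform variable $U$. Almost surely, then, $f(\theta)=G_\theta^{-1}(U)$ for all rational $\theta$.

By (3.2), every $\theta$ has rational points arbitrarily close to it, both above and below it in the order. Monotonicity of $f$ and continuity of the quantiles extend the identity to all $\theta$. ∎

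### 3.5. Two parameters

For Theorem 3.1(c) we use the Poisson construction credited in §1.4.

> **Random variables:** a unit-rate Poisson process $\{(y_i,t_i)\}$ on $\mathbb R\times(0,\infty)$
>
> **Mapping:** $f(\theta)=$ the largest $y_i$ among those minimizing $t_i/p_\theta(y_i)$

For each $\theta$, the points $(y_i,t_i/p_\theta(y_i))$ form a Poisson process of intensity $p_\theta(y)\,dy\,dt$. Hence $f(\theta)\sim p_\theta$.

Let $\Theta$ be compact. Comparison with any one point of the process shows that every minimizer for a parameter in $\Theta$ satisfies $t_i\le R\sup_{\theta\in\Theta}p_\theta(y_i)$, for some finite random $R$. The supremum is integrable, so only finitely many points qualify. Thus $f$ is discrete.

Suppose that $p_{\theta'}/p_\theta$ is nondecreasing. Then the winner for $\theta$ does at least as well under $\theta'$ as every point to its left, so $f(\theta)\le f(\theta')$.

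Finally, fix $a$. If $b\ne b'$, then one of the two laws has heavier tails on both sides, and the parameters are incomparable. If $b=b'$, then $\theta\preceq\theta'$ means $c\le c'$, and the likelihood ratio is nondecreasing. So $f$ is monotone on the two-parameter family. ∎

*Remark:* The same construction is discrete on the full three-parameter family, and it preserves the likelihood ratio order there. Theorem 3.1 therefore does not obstruct a Gibbs sampler whose conditional laws increase in likelihood ratio. It shows that asking the coupler to respect every stochastic domination in the family leaves only the quantile coupler.

## References

G. Alberti (1993). Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh Sect. A* 123.

N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi (2017). Simply exponential approximation of the permanent of positive semidefinite matrices. arXiv:1704.03486.

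O. Angel and Y. Spinka (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

G. Aubrun and A. Müller-Hermes (2023). Annihilating entanglement between cones. *Comm. Math. Phys.* 400.

Y. Chen, H. Kou, and Z. Lyu (2026). Finite-valuation approximable structures: a solution to the Jung–Tix problem of probabilistic powerdomains. arXiv:2608.03073.

L. C. Evans and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

J. A. Fill and M. Machida (2001). Stochastic monotonicity and realizable monotonicity. *Ann. Probab.* 29, 938–978.

P. J. Green and D. J. Murdoch (1999). Exact sampling for Bayesian inference: towards general purpose algorithms. In *Bayesian Statistics 6*.

M. Hegazy and C. T. Li (2022). Randomized quantization with exact error distribution. *IEEE Information Theory Workshop*.

M. Horodecki, P. W. Shor, and M. B. Ruskai (2003). Entanglement breaking channels. *Rev. Math. Phys.* 15.

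S. Kobus, L. Theis, and D. Gündüz (2024). Gaussian channel simulation with rotated dithered quantization. arXiv:2407.12970.

C. T. Li and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64.

R. Loewy and H. Schneider (1975). Indecomposable cones. *Linear Algebra Appl.* 11.

C. J. Maddison, D. Tarlow, and T. Minka (2014). A* sampling. *Advances in Neural Information Processing Systems* 27.

W. Noll and J. J. Schäffer (1978). Order-isomorphisms in affine spaces. *Ann. Mat. Pura Appl.* 117.

J. G. Propp and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9.

D. B. Wilson (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Inst. Commun. 26.

E. C. Zeeman (1964). Causality implies the Lorentz group. *J. Math. Phys.* 5.
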